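# SMOOTHED POLYNOMIAL COMPLEXITY OF ROW-ACTION METHODS FOR BURG'S ENTROPY UNDER RELATIVE PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the maximization of Burg's entropy over linear inequalities and equations with integer data of arbitrary sign, where every variable occurs in some row with nonnegative coefficients. Let each nonzero matrix entry be multiplied by an independent random factor in $[1/2,2]$ with density at most $\phi$. We prove that, with probability $1-\delta$, the cyclic Bregman algorithm solves the perturbed problem to relative accuracy $\varepsilon$ in every coordinate, or detects that it has no positive solution, in a number of steps polynomial in the input size, $\phi$, $1/\delta$ and $\log(1/\varepsilon)$. The same holds for a closed-form step. For rows of constant sign it suffices to perturb the right hand side. The bound then covers the hybrid algorithm of Censor, De Pierro and Iusem, and is independent of the magnitudes of the data. If Burg's entropy is replaced by Shannon's entropy, a quadratic or any other power function, Bregman's algorithm can need exponentially many steps after the same perturbation of the matrix.

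## 1. INTRODUCTION

Entropy maximization is a standard way of selecting a positive solution of a linear system in image reconstruction and spectral analysis. The two functionals in common use are Burg's entropy [7] and Shannon's entropy,

$$B(x)=\sum_{j=1}^n\log x_j,\qquad \operatorname{ent}x=-\sum_{j=1}^n x_j\log x_j. \tag{1}$$

The choice between them has long been debated, mostly on statistical and empirical grounds (see, e.g., [19]). For large sparse systems, either one can be maximized by row-action methods [8], which read a single constraint per step and store little besides the current iterate.

The basic method of this kind is Bregman's [6]. For Burg's entropy, its convergence was proved by Censor and Lent [10] for equations, and by Censor, De Pierro and Iusem [9] for inequalities, with the underrelaxation of [13]. The paper [9] also introduced a "hybrid" algorithm, with a closed-form step, for rows of constant sign.

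These results do not say how many steps are needed. Later work gave linear rates whose constants depend on the conditioning of the problem [18,20,21], and sublinear estimates for entropic projections [24]. No polynomial bound holds for all data. This is classical for the relaxation method [16], and Proposition 4 below shows it for Burg's entropy with two variables.

Smoothed analysis [25] asks whether slow instances survive a small random perturbation. Under additive Gaussian noise in all entries, polynomial bounds hold with high probability for the perceptron algorithm [4], for Renegar's condition number [14], and for gradient methods in matrix games [1]. The last result is the closest precedent for ours, since its dependence on the accuracy is logarithmic. Additive noise, however, fills in a sparse matrix and swamps its small entries.

Spielman and Teng [25, Section 6.4] therefore proposed *relative* perturbations, in which each number is multiplied by a random factor and zeros remain zeros. This model is much less forgiving. The simplex method with Bland's rule remains exponential in it [2], and a chain of constraints $x_{j+1}\ge8x_j$ remains exponentially ill-conditioned in the Euclidean sense. To our knowledge, no row-action method was known to be polynomial in this model for systems of arbitrary sign.

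We show that Bregman's algorithm for Burg's entropy is such a method. Assume that every variable occurs in some row with nonnegative coefficients, which provides a starting point. For almost cyclic control and relaxation parameters bounded away from zero, Theorem 1 gives a high-probability polynomial bound in which the accuracy enters only through $\log(1/\varepsilon)$. No rank, nondegeneracy or conditioning assumption is made. As a consequence, a closed-form row-action method finds, with high probability, an exact positive solution of a relatively perturbed system of inequalities whenever one exists (Corollary 1). It solves no linear systems and applies no change of basis of the kind used in [15].

The choice of entropy is essential. Burg's entropy is the member $p=0$ of the family of functions with second derivative $s^{p-2}$. For every $p\ne0$, including Shannon's entropy ($p=1$) and Hildreth's method [17] ($p=2$), there are systems with coefficients $0,\pm1,\pm8$ on which Bregman's algorithm remains exponential after perturbation (Theorem 2).

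The proof rests on one observation. If $V$ is the maximal entropy, then $e^{-V}$ is a convex function of each single matrix entry, and every dual vector supplies an affine minorant of this function. At most points a convex function lies locally below a tangent parabola of moderate curvature. The minorants must then have nearly the right slope, and this forces nearly optimal dual vectors to be close to the optimal one.

That generic perturbations produce quadratic growth is a known qualitative principle (see, e.g., [5]). The bounded-density model and the device of exposing one coefficient at a time follow [3]. Componentwise condition numbers of sparse linear equations were given a smoothed analysis in [12].

As is usual in smoothed analysis, the problem solved is the perturbed one. We count steps in exact arithmetic, and we have not tried to lower the degree of the polynomial, which is high.

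## 2. ROW-ACTION ALGORITHMS FOR BURG'S ENTROPY

Let $A\in\mathbb R^{m\times n}$ have rows $a^i$, let $b\in\mathbb R^m$ and $I\subseteq\{1,\dots,m\}$. The problem is

$$\max B(x)\quad\text{s.t.}\quad\langle a^i,x\rangle\le b_i\ \ (i\in I),\qquad\langle a^i,x\rangle=b_i\ \ (i\notin I),\qquad x>0. \tag{2}$$

The system is *consistent* if it has a solution in the open orthant $\mathbb R^n_>$. We write $V$ for the optimal value, with $V=-\infty$ in the inconsistent case. Equations with nonpositive coefficients are multiplied by $-1$, and $P$ denotes the set of rows with nonnegative coefficients. We assume:

(*i*) For every $i$, $a^i\neq0$ and the hyperplane $\langle a^i,x\rangle=b_i$ meets $\mathbb R^n_>$.

(*ii*) For every $j$ there is $i\in P$ with $a^i_j>0$.

Both conditions depend only on the signs of the data. A row violating (*i*) is either redundant or inconsistent by itself, and (*i*) implies $b_i>0$ for $i\in P$. Condition (*ii*) holds, for instance, if the constraints include an upper bound on $\sum_jx_j$.

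Put

$$r_i(x)=b_i-\langle a^i,x\rangle,\qquad\nu_i(x)=\sum_j|a^i_j|x_j. \tag{3}$$

Let $Z=\{z\in\mathbb R^m\mid A^Tz>0,\ z_i\ge0\text{ for }i\in I\}$. For $z\in Z$ define

$$x_j(z)=1/(A^Tz)_j,\qquad F(z)=\langle b,z\rangle+B(x(z))-n. \tag{4}$$

The dual function $F$ is convex, and $\nabla F(z)=r(x(z))$. With $\psi(s)=s-1-\log s\ge0$, direct substitution gives

$$F(z)-B(y)=\sum_j\psi\big(y_j/x_j(z)\big)+\langle z,r(y)\rangle\qquad(y>0). \tag{5}$$

In particular $F\ge V$ on $Z$. If the system is consistent, then by (*ii*) problem (2) has a unique solution $x^*$. Since the constraints are linear, there is a Kuhn–Tucker vector $z^*\in Z$, which satisfies

$$x(z^*)=x^*,\qquad z_i^*r_i(x^*)=0\ \text{ for all }i,\qquad \langle b,z^*\rangle=n,\qquad F(z^*)=V.$$

Given $x>0$ and a row $i$, abbreviate $u_j=a^i_jx_j$, $r=r_i(x)$, $\nu=\nu_i(x)$, and set

$$g(s)=\sum_j\frac{u_j}{1-su_j},\qquad\text{so that}\qquad g(s)-g(0)=s\sum_j\frac{u_j^2}{1-su_j}. \tag{6}$$

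The function $g$ is increasing on the interval where all denominators are positive. For $0<\eta\le1$, call a number $\beta$ in this interval *$\eta$-admissible* if

$$g(\beta)\text{ lies between }g(0)\text{ and }b_i, \tag{7}$$

$$|\beta|\,\nu\ge\eta\min\{|r|/\nu,\,1\}. \tag{8}$$

**Algorithm.** Let $\{i(k)\}$ be a control sequence in which any $M$ consecutive terms contain every row.

*Initialization:* $z_i^0=1/(mb_i)$ for $i\in P$, $z^0_i=0$ otherwise, and $x^0=x(z^0)$.

*Iterative Step:* With $i=i(k)$, choose $\beta_k$ that is $\eta$-admissible for $x^k$ and row $i$. Put $c_k=\min\{z_i^k,\beta_k\}$ if $i\in I$, and $c_k=\beta_k$ otherwise. With $e^i$ the $i$-th unit vector, set

$$z^{k+1}=z^k-c_ke^i,\qquad x_j^{k+1}=\frac{x_j^k}{1-c_ka_j^ix_j^k}. \tag{9}$$

Since $c_k$ lies between $0$ and $\beta_k$, we always have $z^k\in Z$ and $x^k=x(z^k)$. A block of $M$ consecutive steps is called a *sweep*.

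**Proposition 1.** The following steps are admissible.

(a) The underrelaxed Bregman step [9, Algorithm 1], defined by $g(\beta)=g(0)+\alpha r$ with $0<\alpha\le1$. Here $\eta=\alpha/2$.

(b) For a row of constant sign, the hybrid step [9, Algorithm 2], namely $\beta=\lambda r/(|b_i|\,\|u\|_\infty)$ with $0<\lambda\le1$. Here $\eta=\lambda/2$.

(c) For any row, the step $\beta=r/(\|u\|_2^2+|r|\,\|u\|_\infty)$, a damped Newton step of the type used in [22]. Here $\eta=1/2$.

**Proof.** (a) Condition (7) is clear. If $|\beta|\nu\le1/2$, then (6) gives $\alpha|r|\le2|\beta|\nu^2$. This yields (8).

(b) Let $\rho=\langle a^i,x\rangle/b_i>0$ and $w_j=\lambda|u_j|/\|u\|_\infty\in[0,1]$. Then $1-\beta u_j=1-w_j+w_j\rho$ lies between $1$ and $\rho$, which gives (7). Since $|b_i|\le|r|+\nu$, we have $|\beta|\nu\ge\lambda|r|/(|r|+\nu)$, which gives (8).

(c) Here $|\beta|\,\|u\|_\infty<1$, and (6) gives
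$$|g(\beta)-g(0)|\le\frac{|\beta|\,\|u\|_2^2}{1-|\beta|\,\|u\|_\infty}=|r|.$$
Moreover $\beta$ has the sign of $r$, and $|\beta|\nu\ge|r|/(|r|+\nu)$. □

## 3. RELATIVE PERTURBATIONS AND THE MAIN THEOREM

The data $(A,b)$ are obtained from fixed data $(\bar A,\bar b)$ by multiplying $N$ nonzero entries by independent random factors $t_1,\dots,t_N$. Each factor takes values in $[1/2,2]$ and has a density bounded by $\phi\ge1$. We consider two models.

*Model I (arbitrary signs).* The entries of $\bar A$ and $\bar b$ are integers of absolute value at most $2^L$, with $L\in\mathbb N$. All nonzero entries of $\bar A$ are perturbed. Those of $\bar b$ may or may not be.

*Model II (rows of constant sign).* The entries are arbitrary reals with $\bar a^i_j\bar b_i\ge0$, which is the sign condition of [9]. The $m$ entries of $\bar b$ are perturbed, and $A=\bar A$.

Given $0<\delta<1$, put

$$q=\lceil\log_2(24N\phi/\delta)\rceil,\qquad\gamma=2^{-q}, \tag{10}$$

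$$R=\begin{cases}n\log U,\ \text{ where }U=\big((n+1)2^{L+q+1}\big)^{n+1},&\text{in Model I},\\ n\log(2^qmn),&\text{in Model II}.\end{cases} \tag{11}$$

**Theorem 1.** There is an absolute constant $C$ with the following property. Assume (*i*), (*ii*) and either model, and let

$$T(\varepsilon)=C\,n^2(n+M)\,N^4\Big(\frac{\phi R}{\eta\delta}\Big)^2\Big(R+\log\frac1\varepsilon\Big). \tag{12}$$

With probability at least $1-\delta$, the following holds for every run of the Algorithm and every $\varepsilon\in(0,1]$.

(a) If the system is consistent, then $F(z^k)\ge F(z^0)-2R$ for all $k$. Moreover, for all $k\ge MT(\varepsilon)$,
$$|x^k_j-x^*_j|\le\varepsilon x_j^*\quad(1\le j\le n),\qquad F(z^k)-V\le\varepsilon.$$

(b) If the system is inconsistent, then $F(z^k)<F(z^0)-2R$ for all $k\ge MT(1)$.

In Model II the bound does not involve the entries of $\bar A$ or $\bar b$ at all.

The Gaussian factors of [25], with mean $1$ and variance $\sigma^2$, are covered when $\delta\le1/2$ and $\sigma^{-2}\ge8\log(2N/\delta)$. Indeed, they then all lie in $[1/2,3/2]$ except with probability $\delta$. Conditioned on this event, they are independent with densities at most $1/\sigma$.

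## 4. CONVERGENCE ANALYSIS FOR FIXED DATA

Taylor's formula gives $\psi(s)\ge(s-1)^2/(2\max\{s,1\}^2)$, that is, $1-\min\{s,1/s\}\le\sqrt{2\psi(s)}$. Hence

$$\max\{s,1/s\}-1\le2\sqrt{\psi(s)}\qquad\text{if }\psi(s)\le1/32. \tag{13}$$

Apply (5) with $y=x^{k+1}$ to $z^k$ and to $z^{k+1}$, and subtract. This gives

$$\Delta_k:=F(z^k)-F(z^{k+1})=\sum_j\psi(x_j^{k+1}/x_j^k)+c_k\big(b_{i(k)}-g(c_k)\big). \tag{14}$$

The last term is nonnegative by (7), so $F(z^k)$ is nonincreasing. The next lemma shows that a sweep with little progress ends at a point that nearly satisfies the optimality conditions, with each row measured on its own scale. It does not require consistency.

**Lemma 1.** Suppose that a sweep lowers $F$ by $\Delta$ and ends at $(x,z)$, and that
$$\omega:=5\sqrt{(n+M)\Delta}\,/\eta\le1/2.$$
Then for every $i$,

$$|r_i(x)|\le\omega\nu_i(x),\qquad\text{or else}\qquad i\in I,\ \ z_i=0,\ \ r_i(x)\ge-\omega\nu_i(x). \tag{15}$$

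**Proof.** Put $\theta=\sqrt{M\Delta}\le1/10$. By (13), (14) and the Cauchy–Schwarz inequality, every iterate $x^k$ of the sweep satisfies $|\log(x^k_j/x_j)|\le2\sum_l\sqrt{\Delta_l}\le2\theta$. Hence $|x_j^k-x_j|\le3\theta x_j$, and

$$|r_i(x^k)-r_i(x)|\le3\theta\,\nu_i(x),\qquad\nu_i(x^k)\le\tfrac32\nu_i(x). \tag{16}$$

Let $k$ be the last step of the sweep that uses row $i$. If $c_k\ne\beta_k$, then $i\in I$, $\beta_k>0$ and $z_i=0$. Also $r_i(x^{k+1})\ge0$ by (7), so (16) gives the second alternative.

If $c_k=\beta_k$, then by (9), (13) and (14),
$$|\beta_k|\,\nu_i(x^k)=\sum_j|1-x_j^k/x_j^{k+1}|\le2\sqrt{n\Delta}<\eta.$$
Now (8) gives $|r_i(x^k)|\le2\sqrt{n\Delta}\,\nu_i(x^k)/\eta$. By (16),
$$|r_i(x)|\le\big(3\sqrt{n\Delta}/\eta+3\theta\big)\nu_i(x)\le\omega\nu_i(x).\qquad\square$$

For a consistent system, write
$$\Gamma(z)=F(z)-V,\qquad\|w\|_*=\sum_i|w_i|\,\nu_i(x^*).$$
We say that the problem has *condition number at most* $\kappa$, where $\kappa\ge1$, if some Kuhn–Tucker vector $z^*$ satisfies

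$$\|z^*\|_*\le\kappa,\qquad\|z-z^*\|_*\le\kappa\max\big\{\Gamma(z),\sqrt{\Gamma(z)}\big\}\quad\text{for all }z\in Z. \tag{17}$$

This notion is invariant under positive scaling of the constraints and of the variables.

**Proposition 2.** Assume (17), and let $\Omega=400\,n^2(n+M)\kappa^2/\eta^2$ and $0<\varepsilon\le1$. After
$$\lceil\Omega\,\Gamma(z^0)\rceil+\lceil2\Omega\log(32/\varepsilon^2)\rceil$$
sweeps, all further iterates satisfy $\Gamma(z^k)\le\varepsilon^2/32$ and $|x_j^k-x_j^*|\le\varepsilon x_j^*$ for every $j$.

**Proof.** In the notation of Lemma 1, we claim that every sweep satisfies

$$\Delta\ge\min\{1,\Gamma(z)\}/\Omega. \tag{18}$$

If $\omega>1/(4n\kappa)$, then $\Delta>1/\Omega$. So assume $\omega\le1/(4n\kappa)$, in which case (15) holds.

Let $\rho=\max_jx_j/x_j^*$, so that $\nu_i(x)\le\rho\,\nu_i(x^*)$. By (15), $z_i^*r_i(x)\ge-\omega|z_i^*|\nu_i(x)$ for all $i$. Therefore
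$$\rho\le\sum_j\frac{x_j}{x_j^*}=\langle z^*,Ax\rangle=n-\langle z^*,r(x)\rangle\le n+\omega\rho\kappa,$$
and $\rho\le2n$.

Both alternatives in (15) also give $r_i(x)(z_i-z_i^*)\le\omega\nu_i(x)|z_i-z_i^*|$. By convexity of $F$ and (17),
$$\Gamma(z)\le\langle r(x),z-z^*\rangle\le2n\omega\kappa\max\big\{\Gamma(z),\sqrt{\Gamma(z)}\big\}.$$
Since $2n\omega\kappa\le1/2$, this forces $\Gamma(z)\le(2n\omega\kappa)^2\le\Omega\Delta$. Thus (18) holds.

By (18), the gap is at most $1$ after $\lceil\Omega\Gamma(z^0)\rceil$ sweeps. Each later sweep divides it by at least $1+1/\Omega\ge e^{1/(2\Omega)}$. Finally, (5) gives $\psi(x_j^*/x_j^k)\le\Gamma(z^k)$, and (13) applies. □

## 5. THE CONDITION NUMBER OF A PERTURBED PROBLEM

We now study the dependence of the optimal value on a single entry.

**Lemma 2.** Consider any system of linear inequalities and equations in which one column of $(A,b)$ depends affinely on $t\in\mathbb R$, the other columns being fixed.

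(a) For every convex $S\subseteq\mathbb R^n_>$, the values of $t$ for which the system has a solution in $S$ form an interval.

(b) The function
$$W(t)=e^{-V(t)}=\inf\{1/(x_1\cdots x_n)\mid x>0\text{ solves the system}\},$$
with values in $[0,\infty]$, is convex.

**Proof.** If the column is $b$, the constraints are linear in $(t,x)$ and $1/(x_1\cdots x_n)$ is convex. Both claims follow.

If it is column $j$ of $A$, use the projective substitution of [11]:
$$w_j=1/x_j,\qquad w_l=x_l/x_j\quad(l\ne j).$$
This is a bijection of $\mathbb R^n_>$ that preserves convex sets. After division by $x_j$, constraint $i$ compares $a^i_j(t)+\sum_{l\ne j}a^i_lw_l$ with $b_iw_j$, so it is linear in $(t,w)$. This proves (a).

The objective becomes $w_j^n/\prod_{l\ne j}w_l$. Its epigraph is $\{(w,s)\mid s>0,\ w_j\le(s\prod_{l\ne j}w_l)^{1/n}\}$, which is convex because the geometric mean is concave. Minimizing over $w$ gives (b). □

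For $K\ge1$, call $t$ a *$K$-regular point* of $W$ if $0<W(t)<\infty$ and there is a number $\xi$ with

$$|\xi|\le3K,\qquad W(t+h)\le W(t)\,(1+\xi h+2K^2h^2)\quad\text{for }|h|\le1/K. \tag{19}$$

We use the one-dimensional Hardy–Littlewood maximal inequality in the following form. If $Y$ is nondecreasing on an interval, with total increase $D$, then the points $t$ such that $|Y(t')-Y(t)|>\lambda|t'-t|$ for some $t'$ form a set of measure at most $2D/\lambda$.

**Lemma 3.** Let $W:\mathbb R\to[0,\infty]$ be convex, $v\in\mathbb R$ and $R\ge1$. The points $t$ with $|\log W(t)+v|\le R$ that are not $K$-regular form a set of measure at most $32R/K$.

**Proof.** The relevant values of $W$ are covered by at most $2R+2\le4R$ ranges of the form $(\mu/e,\mu]$. Fix one of them, and let $Q$ be the interval $\{W\le\mu\}$. For $s=1,2$ let
$$Q_s=\{t\mid[t-s/K,\,t+s/K]\subseteq Q\}.$$
Then $Q\setminus Q_2$ has measure at most $4/K$.

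Since $0\le W\le\mu$ on $Q$, the right derivative $Y$ of $W$ satisfies $|Y|\le K\mu$ on $Q_1$. By the maximal inequality, every $t\in Q_2$ outside a set of measure $4/K$ satisfies
$$|Y(t')-Y(t)|\le K^2\mu|t'-t|\qquad\text{for all }t'\in Q_1.$$
For such $t$ and $|h|\le1/K$, integration gives $W(t+h)\le W(t)+Y(t)h+\frac12K^2\mu h^2$. If $W(t)>\mu/e$, this implies (19) with $\xi=Y(t)/W(t)$. Each range therefore contributes at most $8/K$. □

**Proposition 3.** In either model, fix $v\in\mathbb R$ and $R,K\ge1$. The probability that $|V-v|\le R$ and that (17) fails for $\kappa=200NK$ is at most $32N\phi R/K$.

**Proof.** Let $W_\ell$ be $e^{-V}$ as a function of the factor $t_\ell$, with the other factors fixed. Apply Lemmas 2 and 3 conditionally on the other factors, and sum over $\ell$. Except with the stated probability, $|V-v|\le R$ implies that every $t_\ell$ is a $K$-regular point of $W_\ell$. We show that this gives (17), with $z^*$ any Kuhn–Tucker vector.

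To treat all entries alike, put $\bar a^i_0=-\bar b_i$ and $x_0(z)=x_0^*=1$. Let $t_\ell$ multiply the entry in position $(i,j)$, where $0\le j\le n$. For $z\in Z$ put $y(z)=z_i\bar a^i_jx_j(z)$. Then

$$W_\ell(t_\ell+h)\ge e^{-F(z)}\big(1+hy(z)\big)\qquad\text{for all }h\in\mathbb R. \tag{20}$$

This is trivial if $1+hy(z)\le0$. Otherwise $z$ remains in $Z$ when $t_\ell$ is replaced by $t_\ell+h$. The replacement lowers $F(z)$ by $\log(1+hy(z))$ if $j\ge1$, and by $hy(z)\ge\log(1+hy(z))$ if $j=0$. So (20) follows from the inequality $V\le F$ for the modified data.

Write $\Gamma=\Gamma(z)$. Comparing (19) and (20), we obtain
$$e^{-\Gamma}\big(1+hy(z)\big)\le1+\xi h+2K^2h^2\qquad(|h|\le1/K).$$
If $\Gamma=0$, letting $h\to0$ from both sides gives $y(z)=\xi$. In particular,

$$z_i^*\bar a^i_jx_j^*=\xi,\qquad|\xi|\le3K. \tag{21}$$

If $0<\Gamma\le1/32$, the choices $h=\pm\sqrt\Gamma/K$ give $|e^{-\Gamma}y(z)-\xi|\le3K\sqrt\Gamma$, and hence $|e^{-\Gamma}y(z)|\le4K$. By (5) and (13), $|x_j^*/x_j(z)-1|\le2\sqrt\Gamma$, so that $|e^\Gamma x_j^*/x_j(z)-1|\le3\sqrt\Gamma$. Since
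$$z_i\bar a^i_jx_j^*=e^{-\Gamma}y(z)\cdot e^\Gamma x_j^*/x_j(z),$$
we conclude that

$$|z_i-z_i^*|\,|\bar a^i_j|\,x_j^*\le15K\sqrt\Gamma\qquad\text{for }0\le\Gamma\le1/32. \tag{22}$$

It remains to sum over the entries. In Model I, $\nu_i(x^*)\le2\sum_{j\ge1}|\bar a^i_j|x_j^*$. In Model II,
$$\nu_i(x^*)=|\langle a^i,x^*\rangle|\le2|\bar b_i|+r_i(x^*),$$
where $z_i^*r_i(x^*)=0$ and, by (5), $\sum_i|z_i|\,r_i(x^*)\le\Gamma$. In both models, (21) and (22) therefore give
$$\|z^*\|_*\le6NK,\qquad\|z-z^*\|_*\le30NK\sqrt\Gamma+\Gamma\le31NK\sqrt\Gamma\quad(\Gamma\le1/32).$$

If $\Gamma>1/32$, the point $z^*+(z-z^*)/(32\Gamma)$ lies in $Z$ and has gap at most $1/32$, by convexity. Applying the last estimate to it gives $\|z-z^*\|_*\le31\sqrt{32}\,NK\Gamma\le200NK\Gamma$. □

## 6. CONVERGENCE ANALYSIS FOR PERTURBED DATA

We still have to bound the optimal value of a consistent system, and to show that an inconsistent system is rarely close to a consistent one. Both follow from the next lemma, which is an entrywise counterpart of the boundary estimates in [4,14].

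**Lemma 4.** Let $S\subseteq\mathbb R^n_>$ be convex and let $\zeta>0$. Modify each factor $t_\ell$ in one of two prescribed ways:

- replace it by a number within $\zeta$ of it that depends on $t_\ell$ alone; or
- *free* it, allowing any value in $[t_\ell-\zeta,t_\ell+\zeta]$.

The probability that exactly one of the original and the modified systems has a solution in $S$ is at most $4N\zeta\phi$.

**Proof.** Modify the factors one at a time. When the turn of $t_\ell$ comes, condition on all the others. For $x>0$, as the factors already freed range over their intervals, $r_i(x)$ ranges over an interval whose endpoints are affine in $x$ (cf. [23]). The current system is thus equivalent to a system of linear inequalities in which $t_\ell$ occurs, affinely, in one column only.

By Lemma 2(a), it has a solution in $S$ exactly when $t_\ell$ belongs to a certain interval. The modification can change this only if $t_\ell$ is within $\zeta$ of an endpoint, which has probability at most $4\zeta\phi$. □

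By (10), $4N\gamma\phi\le\delta/6$.

**Lemma 5.** Let $R$ be given by (11). There is a nonrandom $v$ such that, with probability at least $1-\delta/3$, consistency implies

$$v-R\le V\le F(z^0)\le v+R. \tag{23}$$

In Model I, on the same event, consistency implies the existence of a solution in $[1/U,U]^n$. This last assertion does not require (*ii*).

**Proof.** Since $\langle b,z^0\rangle\le1$, we have $F(z^0)\le B(x^0)$.

*Model I.* Round every factor down to a multiple of $\gamma$. After multiplication by $2^q$, the rounded system has integer entries of absolute value at most $H=2^{L+q+1}$.

Suppose that it is consistent. Adjoin a variable $\tau$ with $0\le\tau\le1$ and $\tau\le x_j$ for all $j$, and maximize $\tau$. The maximum is positive and is attained at a vertex. By Cramer's rule, the coordinates of this vertex are quotients of integers of absolute value at most $(n+1)!\,H^{n+1}\le U$. Hence the rounded system has a solution in $[1/U,U]^n$.

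Two applications of Lemma 4, with $S=\mathbb R^n_>$ and with $S=[1/U,U]^n$, transfer this implication to the unrounded system, except with probability $\delta/3$. Consistency then gives $V\ge-n\log U$. Also $x_j^0\le m2^{L+2}\le U$. So (23) holds with $v=0$.

*Model II.* Let $\bar x^0$ be the starting point computed from $\bar b$, and put $v=B(\bar x^0)$. Then $x^0\le2\bar x^0$, so $F(z^0)\le v+R$.

The vector $d=\gamma\bar x^0/(mn)$ satisfies $0\le\langle a^i,d\rangle\le\gamma\bar b_i$ for $i\in P$. By Lemma 4, replacing $b_i$ by $b_i-\langle a^i,d\rangle$ for $i\in P$ preserves consistency, except with probability $\delta/6$. If $y>0$ solves the new system, then $y+d$ solves the original one, because the rows outside $P$ are inequalities with nonpositive coefficients. Hence $V\ge B(d)=v-R$. □

**Proof of Theorem 1.** We exclude three events, of total probability at most $\delta/3+\delta/2+\delta/6$:

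- the exceptional event of Lemma 5;
- the exceptional event of Proposition 3, with $K=64N\phi R/\delta$;
- the event that freeing all factors by $\gamma$ makes an inconsistent system consistent (Lemma 4).

(a) If the system is consistent, (23) gives $F(z^k)\ge V\ge F(z^0)-2R$, and so $\Gamma(z^0)\le2R$. Also, (17) holds with $\kappa=12800\,N^2\phi R/\delta$. Proposition 2 now gives the bound (12).

(b) Let the system be inconsistent, and suppose that some sweep has $\omega\le\gamma/4$ in Lemma 1. At its final point $x$, row $i$ is violated by an amount $\epsilon_i\le\omega\nu_i(x)$.

In Model I this gives $\epsilon_i\le\gamma\sum_j|\bar a^i_j|x_j$. In Model II a violated row has $\nu_i(x)\le|b_i|+\epsilon_i$, so that $\epsilon_i\le2\omega|b_i|\le\gamma|\bar b_i|$. In both cases $x$ solves the system with freed factors, which has been excluded.

Every sweep therefore lowers $F$ by more than $\eta^2\gamma^2/(400(n+M))$. Since $\gamma\ge\delta/(48N\phi)$, the total decrease exceeds $2R$ within $T(1)$ sweeps. □

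For inequalities we obtain exact solutions, and (*ii*) can be dropped.

**Corollary 1.** Let $Ax\le b$ arise from arbitrary integer data as in Model I, with factors in $[2/3,3/2]$. The Algorithm can be applied, with cyclic control and step (c) of Proposition 1, to a slightly tightened system with one extra row, so that the following holds with probability at least $1-\delta$. In a number of steps polynomial in $m,n,L,\phi$ and $1/\delta$, it finds $x>0$ with $Ax\le b$ or correctly reports that none exists.

**Proof.** Rows violating (*i*) are dealt with by inspection. Let $\zeta=\delta/(24N\phi)$, and replace each $a^i_j$ by $a^i_j+\zeta|a^i_j|$. The factors move by at most $2\zeta$, remain in $[1/2,2]$, and have densities at most $2\phi$. By Lemma 4, consistency is unaffected, except with probability $\delta/3$.

Compute $U$ with $2\phi$ in place of $\phi$. Append the row $\sum_js_jx_j\le2nU$, where the $s_j$ are independent and uniform on $[1/2,2]$. By the last assertion of Lemma 5, consistency is again unaffected, except with probability $\delta/3$.

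The new system satisfies (*ii*) and belongs to Model I, with $L$ increased polynomially. Apply Theorem 1 to it with $\delta/3$ and $\varepsilon=\zeta$. If $x^*$ is its solution and $|x_j-x_j^*|\le\zeta x_j^*$ for all $j$, then the original rows satisfy
$$\langle a^i,x\rangle\le\langle a^i,x^*\rangle+\zeta\nu_i(x^*)\le b_i.\qquad\square$$

The perturbation cannot be dispensed with, and the factor $(\phi/\delta)^2$ in (12) is of the right order.

**Proposition 4.** Consider the system $x_1+x_2\le t_1$, $-x_1\le-t_2$, where $1\le t_2<t_1\le2$. In every run of the Algorithm, $x_2^k\le2x_2^*$ implies
$$k+1\ge\frac1{16(t_1-t_2)^2}.$$
If instead $t_1,t_2$ are independent and uniform on $[1,1+1/\phi]$, and $\delta\le1/4$, then with probability at least $2\delta$ we have $t_2<t_1$ and this lower bound is at least $(\phi/(16\delta))^2$.

**Proof.** Here $x_2=1/z_1$ and $x_1=1/(z_1-z_2)$. Initially $x_1=x_2=2t_1$. As long as $x_1>t_1$, steps on the second row change nothing, and by (7) each step ends with $x_1=x_2\ge t_1/2$, so that $z_1\le2$. Once $x_1\le t_1$, condition (7) keeps it so.

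Consider a later step that raises $z_1$ by $c>0$ to a value $z_1'\ge2$. It ends at a point with $x_1'+x_2'\ge t_1$. Therefore
$$c=\frac1{x_1'}-\frac1{x_1}\le\frac1{t_1-x_2'}-\frac1{t_1}\le2x_2'=\frac2{z_1'},$$
and $z_1^2$ grows by at most $4$. It follows that $x_2^k\ge1/(2\sqrt{k+1})$, whereas $x_2^*\le t_1-t_2$.

For random factors, the event $0<t_1-t_2\le4\delta/\phi$ has probability $4\delta-8\delta^2\ge2\delta$. □

In particular, the expected number of steps can be infinite. A statement of the high-probability form of Theorem 1 is therefore the appropriate one.

## 7. THE CASE OF OTHER ENTROPIES

For $p\in\mathbb R$, define $f_p$ on $(0,\infty)$, up to a constant, by

$$f_p'(s)=\frac{s^{p-1}-1}{p-1}\quad(p\ne1),\qquad f_1'(s)=\log s. \tag{24}$$

Up to affine terms, $\sum_jf_p(x_j)$ is $-B(x)$ for $p=0$, $-\operatorname{ent}x$ for $p=1$, and $\frac12\|x\|^2$ for $p=2$. With zero dual variables, Bregman's algorithm for this function starts at $x^0=(1,\dots,1)$.

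Each of its steps is an *underrelaxed projection*. It adds a multiple of some row $a^i$ to the vector $(f_p'(x_j))_j$, and it moves $\langle a^i,x\rangle$ towards $b_i$ without passing it. This is so for every control and all relaxation parameters in $[0,1]$, with or without dual corrections.

Consider the systems

$$x_1\ge8,\qquad x_{j+1}\ge8x_j\quad(1\le j<n)\qquad\text{if }p>0, \tag{25}$$

$$8x_1\le1,\qquad8x_{j+1}\le x_j\quad(1\le j<n)\qquad\text{if }p<0. \tag{26}$$

**Theorem 2.** For every $p\ne0$ there is $c_p>0$ with the following property. Let $n\ge2$, and multiply the nonzero data of (25), respectively (26), by arbitrary factors in $[1/2,2]$. The resulting system is consistent. Every sequence of underrelaxed projections for $f_p$ that starts at $(1,\dots,1)$ needs at least $c_p2^{|p|n}$ steps to come within a factor $2$, in every coordinate, of any positive solution.

**Proof.** Let $p>0$. The perturbed system reads $x_1\ge d_1$, $x_{j+1}\ge d_{j+1}x_j$, with all $d_j\in[2,32]$. Its least solution is $\hat x_j=d_1\cdots d_j$. Put $X=\hat x_n\ge2^n$ and $w_j=x_j/\hat x_j$.

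A step on the first row moves $w_1$ towards $1$. A step on any other row moves two consecutive $w_j$ towards each other without reversing their order. Hence all $w_j$ remain in $[1/X,1]$, and $x_1$ remains in $[1/X,32]$.

Consider
$$\Phi(x)=\sum_j\hat x_jf_p'(x_j),\qquad\Phi(x^0)=0.$$
Every row but the first is orthogonal to $\hat x$, so steps on these rows leave $\Phi$ unchanged. A step on the first row changes $\Phi$ by at most $32\big(f_p'(32)-f_p'(1/X)\big)$.

If $x$ is within a factor $2$ of a solution, then $x_j\ge\hat x_j/2\ge1$ for all $j$, and so $\Phi(x)\ge Xf_p'(X/2)$. The number of steps is therefore at least
$$\frac{Xf_p'(X/2)}{32\big(f_p'(32)-f_p'(1/X)\big)}.$$
This function is positive and continuous for $X\ge4$. In each of the cases $p<1$, $p=1$ and $p>1$, it is asymptotic to a positive multiple of $X^p$. Hence it is at least $c_pX^p$.

For $p<0$, the greatest solution is $\hat x_j=1/(d_1\cdots d_j)$, with $d_j\in[2,32]$. Put $X=1/\hat x_n\ge2^n$. The same argument keeps all $w_j$ in $[1,X]$, so $x_1\ge1/32$. Since $f_p'$ is bounded above, each step changes $\Phi$ by at most a constant depending on $p$. If $x\le2\hat x$, then $\Phi(x)\le f_p'(2/X)/X\le-c_p'X^{|p|}$ for some $c_p'>0$. □

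Appending the row $\sum_jx_j\le64^{n+1}$ to (25) or (26) secures (*ii*) with $L=O(n)$, so Theorem 1 gives a polynomial bound for Burg's entropy. Even after perturbation, this row is satisfied by $\hat x$ and by all the iterates in the proof above, so Bregman's algorithm for $f_p$ ignores it. The polynomial and the exponential bounds thus hold for the same systems.

Nor is the difference explained by the fact that the algorithm for Burg's entropy starts from a large point. Reverse the inequalities in (25), and start at $(s,\dots,s)$ with $s\ge4X$. The same argument keeps $x_1$ in $[1,s]$, so each step changes $\Phi$ by at most $32f_p'(s)$. To reach $x\le2\hat x$, the value of $\Phi$ must fall by at least $X\big(f_p'(s)-f_p'(2X)\big)$. For $p=1$ and $p=2$ this takes at least $2^n/(32(n+2))$ steps.
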